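# Counting along a Fixed Path with Fixpoint Formulas of Logarithmic Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counting operators in tree logics are usually justified as abbreviations. The standard ways of saying "more than $k$ nodes are reachable along this path" without them are exponential in the number of digits of $k$. We show that this blow-up is avoidable in the logic of Bárcenas, Genevès, Layaïda and Schmitt, over finite binary trees. For every fixed path, the constraint is equivalent at all nodes to a counting-free formula of length $O(\log k)$. The formula is cycle-free and uses no shared subformulas, simultaneous fixpoints or auxiliary propositions. The bound is optimal for every path that can reach unboundedly many nodes. The hidden constant necessarily depends on the path: some star-free paths of length $O(\log k)$ require counting-free cycle-free formulas of length greater than $k$.

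**Keywords:** Modal Logic, Succinctness, XML, XPath

## 1 Introduction

XML schemas and queries often bound the number of times something occurs. A schema may allow at most 4096 entries in a list, and an XPath qualifier may test `count(descendant::b)>1000000`. The tree logic of Bárcenas, Genevès, Layaïda and Schmitt [BGLS10a] has an operator for such constraints. The formula $\langle\alpha\rangle_{>k}\psi$ selects the nodes from which the regular path $\alpha$ leads to more than $k$ nodes satisfying $\psi$.

This operator can always be removed. For instance, if $\triangleright$ moves to the next sibling, then $\langle\triangleright^*\rangle_{>2}\,b$ can be written as

$$\mu z_1.\,\langle\triangleright\rangle z_1\vee\Big(b\wedge\langle\triangleright\rangle\mu z_2.\,\langle\triangleright\rangle z_2\vee\big(b\wedge\langle\triangleright\rangle\mu z_3.\,\langle\triangleright\rangle z_3\vee b\big)\Big).$$

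There is one fixpoint per counted node, so a twenty-bit constant costs up to a million fixpoints. Avoiding this explosion is the reason given for the counting operators in [BGLS10a], and again in later work [BGLS10b, BL14].

A binary counter is the obvious remedy, and it works when subformulas can be shared. Each bit of the number of $b$ nodes in a subtree is a function of a carry and of the corresponding bits at the two children. This gives a system of $O(\log k)$ equations. However, each bit position refers to the previous one several times, and the explosion returns when the system is written out as a formula. First-order logic merges repeated occurrences of a subformula by quantifying over its arguments [FR79], but a modal logic has no such quantifier.

We show that the input tree itself can hold the shared values. Counting is then carried out by a bounded number of formulas of the shape

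$$E[\,H_{b_{\ell-1}}[\cdots H_{b_1}[\,H_{b_0}[\,I\,]\,]\cdots]\,],$$

where $I$ is a fixed formula, $E,H_0,H_1$ are fixed formulas with a single hole, and $b_{\ell-1}\cdots b_0$ is the bitwise complement of $k$. The translation of a constant is thus essentially its binary numeral.

**Contribution and Outline.** Section 2 recalls the logic. In Section 3 we prove that, for a fixed path $\alpha$ and any closed, counting-free, cycle-free $\psi$, the formula $\langle\alpha\rangle_{>k}\psi$ has a counting-free cycle-free equivalent of length $O(|\psi|+\log k)$. The result extends to every fixed relation definable in monadic second-order logic (MSO). Section 4 proves a matching lower bound for each path that can reach unboundedly many nodes. It also shows that the constant factor must be at least exponential in $|\alpha|$ in the worst case. Counting can therefore make formulas exponentially shorter, but large constants alone never do. Section 5 treats XPath qualifiers, schemas and nominals. Section 6 discusses related work and Section 7 concludes.

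## 2 Counting Tree Logic

### 2.1 Trees and Trails

Trees are finite, nonempty and binary, and each node carries one label. The *forward* modalities $\triangledown,\triangleright$ lead to the two children of a node, either of which may be missing. In the usual encoding of XML documents they stand for first child and next sibling. The *backward* modalities $\vartriangle,\triangleleft$ are their converses, and $\overline m$ denotes the converse of $m$.

Outside Section 5, the words child, parent, sibling, ancestor and descendant refer to the binary tree. A node is its own ancestor and descendant unless we say *proper*. We write $\mathrm{Sub}(n)$ for the set of descendants of $n$.

A *trail* $\alpha$ is a regular expression over the modalities. A node $y$ is an *$\alpha$-successor* of $x$ if some word of $\alpha$ leads from $x$ to $y$. The shape of trails is restricted in [BGLS10a]. Our upper bound does not need these restrictions, and the trails of Theorem 4.2 obey them.

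### 2.2 Formulas

Counting-free formulas are given by

$$\psi::=\top\mid\neg\top\mid p\mid\neg p\mid\neg\langle m\rangle\top\mid z\mid\psi\vee\psi\mid\psi\wedge\psi\mid\langle m\rangle\psi\mid\mu z.\psi .$$

The first five forms are *atoms*. A formula denotes a set of nodes: $\langle m\rangle\psi$ holds where the $m$-neighbour exists and satisfies $\psi$, and $\mu$ is the least fixpoint.

For closed $\psi$, the counting formula $\langle\alpha\rangle_{>k}\psi$ holds at the nodes with more than $k$ distinct $\alpha$-successors satisfying $\psi$. Its complement is $\langle\alpha\rangle_{\le k}\psi$. Formulas are *equivalent* if they select the same nodes in every tree.

The *length* $|\psi|$ is the number of vertices of the syntax tree, so every occurrence of a subformula is paid for. We put $\|k\|=\lceil\log_2(k+2)\rceil$ and give a counting formula the length $|\alpha|+\|k\|+|\psi|$.

### 2.3 Cycle-Freeness

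The *graph* of a formula is its syntax tree, directed away from the root, with an extra edge from each bound variable occurrence to its binder. A formula is *cycle-free* if every closed walk in this graph contains a modality, and its cyclic sequence of modalities never has $m$ immediately followed by $\overline m$. This is the restriction of [GLS07] adopted in [BGLS10a], phrased on the graph. A formula is *plain* if it is counting-free and cycle-free.

Our constructions satisfy a stronger condition. A plain formula is *directed* if no closed walk contains both a forward and a backward modality.

Least and greatest fixpoints coincide for plain formulas [GLS07]. Hence a closed plain $\psi$ has a plain negation $\neg\psi$ of length $O(|\psi|)$, obtained by De Morgan's rules. It is directed if $\psi$ is.

For the lower bounds we need types. The *closure* of a closed plain formula $\phi$ is the least set that contains $\phi$ and is closed under unfolding a fixpoint and taking the arguments of $\vee$, $\wedge$ and $\langle m\rangle$. Each member comes from a vertex of the graph, and these operations follow its edges. Let $\lambda(\phi)$ be the number of members of the form $\langle m\rangle\chi$. It is at most $|\phi|$, and at most the size of the Lean of [BGLS10a].

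A *type* is a set of these modal formulas. Every member of the closure unfolds to a Boolean combination of atoms and such modal formulas. Its value at a node is thus determined by the type of the node, its label, and the modalities available there. An assignment of types to nodes is *consistent* if $\langle m\rangle\chi$ is in the type of $n$ exactly when $n$ has an $m$-neighbour at which $\chi$ has the value true. The following fact is implicit in [GLS07].

**Lemma 2.1.** *On every tree, the only consistent assignment is the one that gives each node the modal formulas true at it.*

*Proof.* That assignment is consistent. Suppose two consistent assignments disagree on $\langle m\rangle\chi$ at $n$. Then the $m$-neighbour of $n$ exists, and they disagree there on a modal formula in the unfolding of $\chi$. Iterating gives an infinite walk in the tree together with one in the graph of $\phi$. Some pair of a node and a vertex repeats. The resulting closed walk in the tree turns back at a deepest node, so it contains $m$ followed by $\overline m$. This contradicts cycle-freeness. ∎

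## 3 Elimination of Counting

### 3.1 Overview

A subformula that occurs once passes a single set of nodes to the formula around it, which must use that set monotonically. We use the set as the memory of a machine.

The tree is cut into blocks of constant size. One node of each block is its *hub*, and the others hold the bits of the hub's registers. The hubs form a smaller binary tree, the *skeleton*. We show that any MSO-definable assignment to a register can be executed by a formula that mentions the old memory exactly once. The lengths of consecutive instructions therefore add up.

The numbers to be counted satisfy linear equations on the skeleton. The registers hold the constant terms of these equations, which are bounded. A fixed program updates these terms so that the whole solution is halved, and we run it once per digit of $k$. For blocks of size $C$ the program needs only $O(\log C)$ registers, so it fits when $C$ is large enough.

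### 3.2 Preliminaries

MSO formulas speak about the two child relations and finitely many *parameters*, which denote arbitrary sets of nodes. We also allow parameters and their negations as atoms of plain formulas. They will eventually be replaced by closed formulas.

For every MSO formula $S(x,y)$ there is a complete deterministic bottom-up automaton that reads a tree, with its parameters and with marks on the nodes $x$ and $y$, and accepts exactly when $S(x,y)$ holds [TW68]. The same is true with one free variable. Missing children have a fixed initial state. We also run these automata with some marks absent. Given the marks outside $\mathrm{Sub}(n)$, a state $q$ is *good at* $n$ if the automaton accepts when its state at $n$ is overwritten by $q$. Runs with overwritten states are MSO-definable.

A directed formula is *forward* if every walk from its root to a free variable contains at least one modality, and only forward ones. *Backward* formulas are defined symmetrically. Closed directed formulas are both.

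Forward formulas are closed under $\vee$, $\wedge$, $\mu$ and substitution. A finite system of equations with forward right-hand sides can therefore be solved one unknown at a time [Bek84], and each component of its least solution is a forward formula. The same holds for backward systems. We only solve systems that are independent of $k$, so the cost of doing so is constant.

The next lemma is standard in substance [BE97, GK04]. We prove it in order to keep track of directions.

**Lemma 3.1.**

(a) *Every MSO formula $\theta(x)$ is equivalent to a closed directed formula.*

(b) *Suppose that the MSO formula $S(x,y)$ implies that $y$ is a proper descendant (respectively, a proper ancestor) of $x$. Then there is a forward (respectively, backward) formula $\langle S\rangle z$ that selects the nodes $x$ such that $S(x,y)$ holds for some $y\in z$.*

*Proof.* (a) Take an automaton for $\theta$ and run it without marks. The state at a node is determined by its letter and the states of its children. This is a forward system with one unknown per state, and it yields closed formulas for the states.

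The good states at the root are the final states. The good states at any other node are determined by those at its parent, the parent's letter and the state of the parent's other child. This is a backward system whose tests are closed formulas. Finally, $\theta$ holds at a node if and only if marking that node produces a good state there.

(b) Take an automaton for $S$, and let $m$ range over the forward modalities. By (a), there are closed directed formulas with the following meanings.

- $\sigma^x_q$ and $\sigma^y_q$: marking only the current node, with $x$ or $y$ respectively, gives it state $q$.
- $\tau_{m,q,q'}$: without marks, overwriting the state of the $m$-child by $q$ gives the current node state $q'$.
- $\pi^x_{m,q}$ and $\pi^y_{m,q}$: when only the current node is marked, with $x$ or $y$ respectively, $q$ is good at the $m$-child.

In the descendant case, put

$$u_{q'}=\bigvee_{m,q}\tau_{m,q,q'}\wedge\langle m\rangle\big(u_q\vee(z\wedge\sigma^y_q)\big),\qquad
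\langle S\rangle z=\bigvee_{m,q}\pi^x_{m,q}\wedge\langle m\rangle\big(u_q\vee(z\wedge\sigma^y_q)\big).$$

By induction on height, $u_q$ holds at $n$ if and only if marking some proper descendant in $z$ with $y$ gives state $q$ at $n$.

In the ancestor case, put

$$w_q=\bigvee_m\langle\overline m\rangle\Big((z\wedge\pi^y_{m,q})\vee\bigvee_{q'}(\tau_{m,q,q'}\wedge w_{q'})\Big),\qquad
\langle S\rangle z=\bigvee_q\sigma^x_q\wedge w_q .$$

By induction on depth, $w_q$ holds at $n$ if and only if marking some proper ancestor in $z$ with $y$ makes $q$ good at $n$. In both cases $\langle S\rangle z$ has the required meaning. ∎

We write $\langle S\rangle G$ for the result of substituting $G$ for $z$. It keeps its direction when $G$ is built by $\vee$ and $\wedge$ from variables and formulas of that direction.

### 3.3 Trees as Memory

Fix a number $r$ of registers and let $C=2r+1$. A tree is *large* if it has at least $C$ nodes. The objects defined below are taken to be empty in other trees, which we handle separately in Theorem 3.7.

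List the nodes in in-order: first the $\triangledown$-subtree, then the node, then the $\triangleright$-subtree. Every set $\mathrm{Sub}(n)$ is an interval, and the least common ancestor of two nodes lies weakly between them. Hence every nonempty interval contains a node that is an ancestor of all its members.

Cut the list into consecutive *blocks* of $C$ nodes, and add the remainder to the last block. The *hub* of a block is the member that is an ancestor of the whole block. In particular, the root is a hub.

The *region* $\mathrm{Reg}(h)$ of a hub $h$ consists of the nodes whose nearest hub ancestor is $h$. Regions partition the tree, and in general they differ from blocks.

**Lemma 3.2.** *Hubs are closed under least common ancestors, and every region has at most $16C$ nodes.*

*Proof.* Let $n$ be the least common ancestor of hubs $h$ and $h'$. Let $g$ be the hub of the block of $n$, so that $g$ is an ancestor of $n$. If $g$ is $h$ or $h'$, then $g\in\mathrm{Sub}(n)$. Otherwise the block of $n$ lies between $h$ and $h'$, hence inside the interval $\mathrm{Sub}(n)$, and again $g\in\mathrm{Sub}(n)$. Thus $n=g$.

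It follows that a subtree containing a hub has a hub above all its other hubs. So $\mathrm{Reg}(h)\setminus\{h\}$ is obtained from the interval $\mathrm{Sub}(h)$ by removing $h$ and at most two intervals. It is therefore a union of at most four intervals without hubs. Each of these contains no whole block, so it meets at most two blocks and has fewer than $4C$ nodes. ∎

The *skeleton* is the binary tree on the hubs in which the $m$-child of $h$ is the highest hub in the $m$-subtree of $h$, if there is one.

Name the first $2r$ non-hub nodes in the block of $h$ as $\mathrm{cell}(h,i,b)$, for $1\le i\le r$ and $b\in\{0,1\}$. All cells are distinct, and each is a proper descendant of its hub. For fixed $r$, the hubs, regions, cells and skeleton edges are MSO-definable, because the in-order and positions modulo $C$ are. Lemma 3.1 thus provides:

- forward formulas $\langle\mathsf{cell}_{i,b}\rangle z$ and $\langle\mathsf{child}_m\rangle z$, which move from a hub to one of its cells or skeleton children;
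- backward formulas $\langle\mathsf{hub}\rangle z$ and $\langle\mathsf{parent}\rangle z$, which move from a cell to its hub and from a hub to its skeleton parent.

A *memory state* $\rho$ gives a bit $\rho(h,i)$ to each register $i$ of each hub $h$. A set of nodes $Y$ *stores* $\rho$ if, for all $h,i,b$,

$$\mathrm{cell}(h,i,b)\in Y\iff\rho(h,i)=b .$$

Both values of a bit can thus be tested positively. Nothing is required of the other nodes, and in particular of the hubs.

### 3.4 Instructions

A *context* is a directed formula without free variables or parameters in which exactly one leaf is a hole $[\,]$. It defines a map on sets of nodes. Filling the hole with a context or with a closed directed formula preserves directedness, and the resulting length is at most the sum of the two lengths.

The following lemma lets a context read its argument many times while mentioning it once.

**Lemma 3.3.** *Let $\beta$ be a closed directed formula and $F(z)$ a forward or backward formula, both without parameters. Suppose that the value of $F(Z)$ at nodes of $\beta$ depends only on $Z\setminus\beta$. Then*

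$$\mu z.\,(\neg\beta\wedge[\,])\vee(\beta\wedge F(z))$$

*is a context, and it maps $Y$ to $(Y\setminus\beta)\cup(\beta\cap F(Y))$.*

*Proof.* Every closed walk through the new binder contains a modality and has the direction of $F$. Any fixpoint $Z$ agrees with $Y$ outside $\beta$. On $\beta$ it agrees with $F(Z)$, and hence with $F(Y)$. ∎

We always apply this lemma twice in a row. Let $F(z)$ be a forward formula whose value at hubs depends only on which cells are in $z$. Let $G(z)$ be either $z$ itself or a backward formula whose value at hubs depends only on which hubs are in $z$.

First apply the lemma to $F$, with $\beta$ the set of hubs. Then apply it to $\langle\mathsf{hub}\rangle G$, with $\beta$ the set of all cells $\mathrm{cell}(h,i,b)$ for a given pair $(i,b)$. We call the composed context a *transfer*. It puts $\mathrm{cell}(h,i,b)$ in the output exactly when $G(F(Y))$ holds at $h$, and it changes no other cell. Two transfers, one for each $b$, assign a value to register $i$. In all uses below, $F$ does not read register $i$.

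**Theorem 3.4.** *For every MSO formula $\theta(x)$ there is a number $\kappa(\theta)$, independent of $r$, with the following property. Choose distinct registers: an input for each parameter of $\theta$, one output, and $\kappa(\theta)$ scratch registers. Then there is a context that, in every large tree, maps any set storing a memory state $\rho$ to a set storing a state in which:*

- *the output register of each hub $h$ holds the value of $\theta(h)$, evaluated in the skeleton on the inputs given by $\rho$;*
- *all registers other than the output and scratch registers are unchanged.*

*If $\theta$ is a Boolean function of the inputs at $x$, then $\kappa(\theta)=0$.*

*Proof.* We implement four kinds of assignment in turn.

*Bottom-up automata.* Let a deterministic automaton with transition function $\delta$ run on the skeleton. Its letters $a=(a_j)_j$ are the contents of some registers. Consider the forward system

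$$u_q=\bigvee_{\delta(a,q_1,q_2)=q}\Big(\bigwedge_j\langle\mathsf{cell}_{j,a_j}\rangle z\Big)\wedge\chi_{\triangledown,q_1}\wedge\chi_{\triangleright,q_2}.$$

Here $\chi_{m,q}$ is $\langle\mathsf{child}_m\rangle u_q$, with the extra closed disjunct "there is no $m$-child in the skeleton" when $q$ is the initial state. By induction on height, $u_q$ holds at a hub exactly when the automaton reaches $q$ there.

Take $G=z$. Let $F$ be the disjunction of the $u_q$ over the final states for $b=1$, and over the other states for $b=0$. The two transfers record at each hub whether its skeleton subtree is accepted. They use no scratch register. This covers Boolean functions of the registers of a hub.

*Copying.* To copy register $j$ from the skeleton parent, use $F=\langle\mathsf{cell}_{j,b}\rangle z$ and $G=\langle\mathsf{parent}\rangle z$. For $b=0$, add to $G$ a disjunct selecting the root. By taking $G$ closed, we can also write into a register any property of hubs that is MSO-definable without parameters.

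*Word automata along branches.* Let a deterministic word automaton read the skeleton path from the root to $h$. The letter of a hub consists of its side (root, $\triangledown$ or $\triangleright$) and the contents of some registers. We want to record at $h$ whether the path is accepted. The difficulty is that a transfer exposes only one bit per hub, which can only be tested positively.

Let $\{g_0,\dots,g_{c-1}\}$ be the transition monoid of the automaton. Number the levels of the skeleton from $0$, and call levels $tc,\dots,tc+c-1$ *stretch* $t$. For a hub $h$ in stretch $t$ and for $s<t$, let $\gamma_s(h)$ be the product, from the top down, of the letters of the ancestors of $h$ in stretch $s$.

By repeated copying, let every hub learn the last $2c$ letters of its path, or the whole path if it is shorter. Also record its level modulo $c$. A hub $h$ in stretch $t\ge1$ then knows $\gamma_{t-1}(h)$. We *flag* it if its level is $tc+j$ and $\gamma_{t-1}(h)=g_j$. Hubs of stretch $0$ are not flagged. The flag is a Boolean function of the registers.

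Let $S_j$ relate each hub in a stretch $t\ge2$ to its ancestor at level $(t-1)c+j$. This relation is MSO-definable, and that ancestor of $h$ is flagged exactly when $\gamma_{t-2}(h)=g_j$. Consider the backward system

$$w_g=\iota_g\vee\bigvee_{g'g_j=g}\langle S_j\rangle(z\wedge w_{g'}),$$

where the closed formula $\iota_g$ selects the hubs of stretches $0$ and $1$ if $g$ is the identity, and nothing otherwise. Suppose that the hubs in $z$ are the flagged ones. By induction on $t$, the formula $w_g$ holds at a hub $h$ of stretch $t$ if and only if

$$\gamma_0(h)\cdots\gamma_{t-2}(h)=g,$$

where the product is empty for $t\le1$.

For each $g$ we record this condition in a register. The formula $F$ reads the flag, and $G$ is $w_g$ for $b=1$ and $\bigvee_{g'\ne g}w_{g'}$ for $b=0$. The rest of the path has at most $2c$ letters, which are known at $h$. Acceptance is now a Boolean function of the registers. The number of scratch registers depends only on the automaton.

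*General formulas.* Take a bottom-up automaton for $\theta$. Using the first construction, record at every hub the states of its two skeleton children in the run without marks. The set of good states at a hub is determined by its side, the set of good states at its parent, and the registers of its parent. A word automaton that remembers the last letter read can therefore compute this set along the branch. It can also test whether marking the last hub produces a good state. We apply the third construction to this word automaton, which depends only on $\theta$. ∎

### 3.5 Halving

Fix an MSO formula $R(x,y)$ and an automaton for it with state set $Q$. Let

$$J=\{\mathsf{in}_q,\mathsf{out}_q\mid q\in Q\}\cup\{\mathsf{cnt}\}.$$

Fix also an index $e$ with $1\le e\le16C$, and let $x_e(h)$ be the $e$-th node of $\mathrm{Reg}(h)$ in in-order. For each hub $h$ we define numbers $v_j(h)$, for $j\in J$.

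- $v_{\mathsf{in}_q}(h)$ counts the nodes $y\in\mathrm{Sub}(h)$ such that marking $y$ alone gives state $q$ at $h$.
- $v_{\mathsf{out}_q}(h)$ counts the nodes $y\notin\mathrm{Sub}(h)$ such that marking $y$ alone makes $q$ good at $h$.
- $v_{\mathsf{cnt}}(h)$ counts the nodes $y$ with $R(x_e(h),y)$. It is $0$ if $x_e(h)$ does not exist.

**Lemma 3.5.** *These numbers satisfy equations*

$$v_j(h)=a_j(h)+\sum_{(g,j')\in D_j(h)}v_{j'}(g),\tag{1}$$

*where $0\le a_j(h)\le16C$, and $D_j(h)$ is a set of pairs $(g,j')$ in which $j'\ne\mathsf{cnt}$ and $g$ is $h$ or its child, parent or sibling in the skeleton. The dependencies given by $D$ are acyclic. Each bit of $a_j(h)$, and each of the $5|J|$ bits describing $D_j(h)$, is an MSO-definable property of $h$ in the original tree.*

*Proof.* We split the counted nodes $y$ according to their position.

For $\mathsf{in}_q$, the nodes of $\mathrm{Reg}(h)$ give the constant term. If $y\in\mathrm{Sub}(h')$ for a skeleton child $h'$, then the state at $h$ is determined by the state $q'$ at $h'$. These nodes contribute the sum of $v_{\mathsf{in}_{q'}}(h')$ over the states $q'$ that lead to $q$.

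For $\mathsf{out}_q$, the value at the root is $0$. Otherwise let $g$ be the skeleton parent of $h$. The nodes of $\mathrm{Reg}(g)$ give the constant term. If $h$ has a skeleton sibling $h'$, then $\mathrm{Sub}(h')$ contributes the sum of $v_{\mathsf{in}_{q'}}(h')$ over those $q'$ for which the automaton accepts with $q$ at $h$ and $q'$ at $h'$. The nodes outside $\mathrm{Sub}(g)$ contribute $v_{\mathsf{out}_{q''}}(g)$, where $q''$ is the state at $g$ produced by $q$ at $h$ without marks.

For $\mathsf{cnt}$, suppose that $x_e(h)$ exists and mark it with $x$. The nodes of $\mathrm{Reg}(h)$ give the constant term. Each skeleton child $h'$ contributes the sum of $v_{\mathsf{in}_{q'}}(h')$ over the states $q'$ that are good at $h'$. The nodes outside $\mathrm{Sub}(h)$ contribute $v_{\mathsf{out}_q}(h)$, where $q$ is the state at $h$.

The constant terms are bounded by Lemma 3.2. An $\mathsf{in}$ value depends only on lower $\mathsf{in}$ values, and an $\mathsf{out}$ value only on $\mathsf{in}$ values and a higher $\mathsf{out}$ value. Nothing depends on $\mathsf{cnt}$. Hence the system is acyclic. All the conditions above concern runs of a fixed automaton or counts bounded by $16C$, so they are MSO-definable. ∎

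We now keep $D$ fixed and vary the constant terms, which we call *weights*. For nonnegative integer weights $a$, let $v[a]$ be the unique solution of (1).

**Lemma 3.6.** *Let $t_j(h)$ be the number of pairs in $D_j(h)$ at which $v[a]$ is odd, and let*

$$a'_j(h)=\Big\lfloor\frac{a_j(h)+t_j(h)}2\Big\rfloor .$$

*Then $v[a']=\lfloor v[a]/2\rfloor$ in every component.*

*Proof.* Write $v[a]=2v'+s$, where all components of $s$ are $0$ or $1$. Equation (1) becomes

$$2v'_j(h)+s_j(h)=a_j(h)+t_j(h)+2\sum_{(g,j')\in D_j(h)}v'_{j'}(g).$$

Dividing by two and rounding down shows that $v'$ solves (1) with weights $a'$. ∎

### 3.6 The Translation

**Theorem 3.7.** *For every MSO formula $R(x,y)$ there is a constant $c_R$ such that, for every $k$, the set*

$$\{x\mid R(x,y)\text{ holds for more than }k\text{ nodes }y\}$$

*is defined in all finite binary trees by one closed directed formula of length at most $c_R\|k\|$. The parameters of $R$ occur in this formula at most $c_R$ times.*

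*Proof.* We give a program, choose $r$ so that it fits, and assemble the formula.

*The program.* Each hub stores its sets $D_j(h)$ and, in binary, its weights. For $b\in\{0,1\}$, a *round with digit $b$* has three steps.

1. Compute weights $a^+$ by adding $b$ to each $a_{\mathsf{cnt}}(h)$ and copying the other weights.
2. Compute the numbers $t_j(h)$ of Lemma 3.6 for $a^+$.
3. Replace $a$ by $\lfloor(a^++t)/2\rfloor$.

Nothing depends on $\mathsf{cnt}$, so step 1 increases each $v_{\mathsf{cnt}}(h)$ by exactly $b$. By Lemma 3.6, the round replaces $v_{\mathsf{cnt}}(h)$ by $\lfloor(v_{\mathsf{cnt}}(h)+b)/2\rfloor$. Let $W=16C+5|J|+1$. Since $t_j(h)\le5|J|$, weights that are at most $W$ before a round are at most $W$ after it, and $a^+$ is at most $W+1$.

Steps 1 and 3 consist of Boolean functions of the registers of one hub. For step 2, acyclicity implies that the parities of $v[a^+]$ form the unique solution of (1) modulo $2$. This solution can be specified with $|J|$ set quantifiers. Each bit of $t_j(h)$ is therefore given by an MSO formula on the skeleton whose parameters are the bits of $D$ and the lowest bits of $a^+$. These formulas depend only on $J$.

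The *final test* sets a result register at $h$ if and only if $v_{\mathsf{cnt}}(h)>0$. It first records which weights are nonzero, which is again a Boolean function. It then asks whether a pair of nonzero weight is reachable from $(h,\mathsf{cnt})$ by zero or more steps along $D$. This too is an MSO formula on the skeleton that depends only on $J$.

*The number of registers.* The weights $a$ and $a^+$ take $2|J|\lceil\log_2(W+2)\rceil$ registers. By Theorem 3.4, all remaining data and scratch space take a number $r_0$ of registers that depends only on $J$. As $W=32r+5|J|+17$, we can fix $r$ such that

$$r\ \ge\ r_0+2|J|\lceil\log_2(W+2)\rceil .$$

Theorem 3.4 now gives contexts $H_0,H_1$ for the two rounds and a context $E$ for the final test. They are independent of $e$ and $k$. By Lemmas 3.5 and 3.1(a), for each $e$ there is a closed directed formula $I_e$ that stores the initial $D$ and $a$, with all other registers set to $0$.

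*The formula.* Let $\ell=\|k\|$, and write $K=2^\ell-(k+1)$ in binary as $b_{\ell-1}\cdots b_0$. Put

$$\Phi_e=E[\,H_{b_{\ell-1}}[\cdots H_{b_0}[\,I_e\,]\cdots]\,].$$

This formula is closed and directed, and has length $O(\ell)$. Parameters occur only in its single copy of $I_e$.

Let $N$ be the initial value of $v_{\mathsf{cnt}}(h)$. By induction, its value after $i$ rounds is $\lfloor(N+(K\bmod2^i))/2^i\rfloor$. After $\ell$ rounds it is positive if and only if $N+K\ge2^\ell$, that is, $N>k$.

It remains to read off the answer. Consider the MSO formula in $x$, with additional parameters $Y_1,\dots,Y_{16C}$, which says that one of the following holds:

- the tree is large, $x=x_e(h)$ for some $e$ and $h$, and $Y_e$ contains the cell for value $1$ of the result register of $h$;
- the tree is not large, and $R(x,y)$ holds for more than $\min(k,C)$ nodes $y$.

As $k$ varies there are only $C+1$ such formulas, so their translations by Lemma 3.1(a) have bounded length. Substituting $\Phi_e$ for $Y_e$ and $\neg\Phi_e$ for $\neg Y_e$ gives the required formula. ∎

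Holes are only filled with closed formulas, so variable names can be reused. The result thus also has length $O(\|k\|)$ when measured in bits.

**Corollary 3.8.**

(a) *For every trail $\alpha$ there is a constant $c_\alpha$ such that, for all $k$ and all closed plain $\psi$, both $\langle\alpha\rangle_{>k}\psi$ and $\langle\alpha\rangle_{\le k}\psi$ have plain equivalents of length at most $c_\alpha(|\psi|+\|k\|)$.*

(b) *For every finite set of trails there is a constant $c$ with the following property. Let $\phi$ be a closed cycle-free formula whose counting operators use these trails, apply to closed formulas, and are nested to depth at most $l$. Then $\phi$ has a plain equivalent of length at most $c^l|\phi|$.*

*Proof.* For (a), apply Theorem 3.7 to the MSO formula "$y$ is an $\alpha$-successor of $x$ and $y\in X$". Substitute $\psi$ and $\neg\psi$ for the boundedly many occurrences of $X$ and $\neg X$. Negate the result for $\le k$.

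For (b), apply (a) to all innermost counting subformulas at once. This multiplies the length by at most a constant and lowers the nesting depth by one. ∎

The grammar of [BGLS10a] has $l\le1$. Over a fixed finite set of trails, that logic is therefore only a constant factor more succinct than its counting-free fragment.

## 4 Lower Bounds

Both bounds in this section concern $\lambda$. They therefore apply to the length and to the Lean size, and they remain valid if subformulas are shared.

### 4.1 Dependence on the Constant

A trail $\alpha$ is *unbounded* if there is no bound, valid in all trees, on the number of $\alpha$-successors of a node. For any other trail, $\langle\alpha\rangle_{>k}\,p$ is false for all large $k$.

**Theorem 4.1.** *If $\alpha$ is unbounded, then every plain formula $\phi$ equivalent to $\langle\alpha\rangle_{>k}\,p$ has $\lambda(\phi)\ge\log_2(k+1)$. For each fixed unbounded trail, the shortest such formula thus has length $\Theta(\log k)$.*

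*Proof.* Take an automaton for the $\alpha$-successor relation, which does not depend on labels. Take a tree with a node $x$ that has $s$ successors. Descend from the root, always entering a child whose subtree has the most successors, until no child subtree has any. One step takes the number $s'$ of successors in the current subtree to at least $(s'-1)/2$, and the last number is $1$. So this number takes at least $\log_2(s+1)$ distinct values. Choose one node for each value.

With only $x$ marked, colour each chosen node $n$ by the following data: the modality leading to it from its parent, if any; whether $x\in\mathrm{Sub}(n)$; its state; and its set of good states. If $s$ is large enough, two chosen nodes $n$ and $n'$ have the same colour, with $n$ above $n'$. Let $q$ be their state and $\Gamma$ their set of good states. The slice $\mathrm{Sub}(n)\setminus\mathrm{Sub}(n')$ contains a successor $y$ of $x$, and it does not contain $x$.

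Replace the slice by $k+1$ stacked copies. Viewed as a map on states, the unmarked slice sends $q$ to $q$, and the preimage of $\Gamma$ is $\Gamma$. With $y$ marked, it sends $q$ into $\Gamma$. Hence every copy of $y$ is a successor of $x$. Label these $k+1$ nodes with $p$ and all other nodes with one different label. Then $\phi$ holds at $x$.

The top nodes of the $k+1$ copies have the same label and the same available modalities. Suppose that two of them also have the same type. Replace the subtree at the upper one by the subtree at the lower one. The types remain consistent, so $\phi$ still holds at $x$ by Lemma 2.1. But at most $k$ nodes labelled $p$ remain, a contradiction. Thus $2^{\lambda(\phi)}\ge k+1$.

The matching upper bound is Corollary 3.8(a). ∎

### 4.2 Dependence on the Trail

**Theorem 4.2.** *For every $k$ there is a star-free trail $\alpha$ of length $O(\|k\|)$ such that every plain formula $\phi$ equivalent to $\langle\alpha\rangle_{>k}\,p$ has $\lambda(\phi)\ge k+1$.*

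*Proof.* Let $n$ be the least positive even number with $\binom n{n/2}\ge2(k+1)$, so that $n=O(\|k\|)$. Write ${\uparrow}$ for $(\vartriangle\mid\triangleleft)$ and ${\downarrow}$ for $(\triangledown\mid\triangleright)$. Define

$$\beta_0={\vartriangle}\,{\triangleright},\qquad
\beta_{i+1}=\beta_0\mid({\uparrow}\,\beta_i\,{\downarrow}),\qquad
\alpha=({\uparrow}\mid{\uparrow}{\uparrow})^n\ {\vartriangle}\ \beta_{n-1}\ {\triangledown}\ ({\downarrow}\mid{\downarrow}{\downarrow})^n .$$

With the powers written out, $\alpha$ has length $O(n)$. The trail $\beta_{n-1}$ matches ${\uparrow}^j{\vartriangle}{\triangleright}{\downarrow}^j$ for $0\le j<n$. The two outer factors match any $n$ to $2n$ steps in their direction.

Consider the complete binary tree of depth $2n+1$, and name its nodes by their paths from the root. For $A\subseteq\{1,\dots,n\}$, let $\hat A\in\{\triangledown,\triangleright\}^n$ have $\triangledown$ exactly at the positions in $A$. Put

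$$x_A={\triangledown}\,\hat A\,{\triangleright}^n,\qquad y_B={\triangleright}\,\hat B\,{\triangleright}^n .$$

A word of $\alpha$ leading from $x_A$ to $y_B$ must turn at the root. The modalities just before and just after $\beta_{n-1}$ then test position $j+1$ of $\hat A$ and of $\hat B$. The outer factors absorb the remaining $2n-j-1$ steps on each side. Hence $y_B$ is an $\alpha$-successor of $x_A$ if and only if $A\cap B\neq\emptyset$.

Let $\mathcal F$ be a family of $k+1$ sets of size $n/2$. Label $y_B$ with $p$ for $B\in\mathcal F$, and give all other nodes one different label. If $|A|=n/2$, the only set of size $n/2$ disjoint from $A$ is its complement. So $\phi$ holds at $x_A$ exactly when the complement of $A$ is not in $\mathcal F$. The types in the $\triangledown$-subtree of the root therefore determine $\mathcal F$.

Suppose that two families give the root the same type. Combine the types of the first tree on the $\triangledown$-subtree with the types of the second tree elsewhere. This is a consistent assignment for the second tree. By Lemma 2.1, the two trees have the same types on the $\triangledown$-subtree, so the families are equal. Consequently

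$$2^{\lambda(\phi)}\ \ge\ \binom{2k+2}{k+1}\ \ge\ 2^{k+1}. \qquad ∎$$

For these trails, the constant of Corollary 3.8(a) must satisfy $c_\alpha\ge2^{\Omega(|\alpha|)}$.

## 5 Application to XML Trees

### 5.1 Qualifiers and Occurrence Bounds

All XPath axes are MSO-definable on the binary encoding of a document, and the tests inside a path can be treated as parameters. Consider, for example, the qualifier

```
count(child::e[Q1]/descendant::h[Q2]) > k
```

and suppose that `Q1` and `Q2` are expressed by closed plain formulas $\psi_1$ and $\psi_2$. Theorem 3.7 gives an equivalent plain formula of length $O(|\psi_1|+|\psi_2|+\|k\|)$. The same holds for every fixed sequence of axes.

The translation of such qualifiers in [BGLS10a] marks one context node with a nominal. The formula obtained here is correct at all nodes simultaneously, so it can be negated or placed inside another qualifier.

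Similarly, the occurrence constraint "between $k$ and $k'$ children named $b$", for $1\le k\le k'$, is

$$\langle\triangledown\rangle\big(\langle\triangleright^*\rangle_{>k-1}\,b\ \wedge\ \langle\triangleright^*\rangle_{\le k'}\,b\big).$$

It has a plain equivalent of length $O(\|k'\|)$.

### 5.2 Counting from a Nominal

The proof of Theorem 4.2 evaluates one formula at many nodes. When counting starts from a single node, such as the root or a nominal, the cost of $k$ no longer depends on the trail.

Suppose that no starred subexpression $\beta^*$ of $\alpha$ has a body $\beta$ that matches the empty word or contains both a modality and its converse. Let $\overline\alpha$ be the converse trail. For a closed plain $\gamma$, the navigation formula $nav(\overline\alpha,\gamma)$ of [BGLS10a] is then plain, and it selects the $\alpha$-successors of the $\gamma$ nodes. It may be long, since unions duplicate subformulas, but it does not involve $k$.

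**Corollary 5.1.** *There is an absolute constant $c$ with the following property. For every such trail $\alpha$, all closed plain $\gamma$ and $\psi$, and every $k$, some plain formula of length at most*

$$c\,\big(|\psi|+|nav(\overline\alpha,\gamma)|+\|k\|\big)$$

*agrees with $\gamma\wedge\langle\alpha\rangle_{>k}\psi$ on all trees in which $\gamma$ selects at most one node.*

*Proof.* Apply Theorem 3.7 to the fixed formula $R(x,y):=y\in X$. Substitute $\psi\wedge nav(\overline\alpha,\gamma)$ for $X$, and take the conjunction with $\gamma$. ∎

## 6 Related Work

**Counting over trees.** The translation of sibling counting in [BGLS10a] uses one fixpoint per counted node. The bound given there for nesting depth $l$ is a factor $k^l$ in the Lean size. For closed counted formulas, Corollary 3.8(b) replaces this by a factor $c^l$ in the length, with constants written in binary.

Bárcenas and Lavalle [BL14] study global constraints with binary constants and report an exponential gain in succinctness over the graded $\mu$-calculus. For the cost of descendant constraints they refer to Bianco, Mogavero and Murano [BMM10]. The graded $\mu$-calculus in its usual form cannot see the order of siblings. Corollary 3.8 shows that unnested global and descendant constraints gain only a constant factor once first-child and next-sibling modalities and their converses are available.

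**Counting with sharing.** Alternating word automata can count to $k$ with $O(\log k)$ states [CKS81, Lei81]; see also [KTV00]. The analogous bound for systems of equations on trees should be regarded as folklore, and we do not claim it. The automaton-like and syntactic size measures of the $\mu$-calculus can differ exponentially [BFL15, KMV20], so that bound does not by itself give short formulas. Grohe and Schweikardt [GS04] compare the succinctness of several MSO-equivalent query languages on trees. We know of no earlier logarithmic bound on the length of counting-free fixpoint formulas for counting in trees.

**Techniques.** Several ingredients are classical. Packing an automaton run into a single set, by spreading states over blocks of positions, goes back to Thomas [Tho82] for words. Representing a bit by two positive signals is familiar from monotone circuits [Gol77]. The two-pass evaluation of MSO queries is also standard [BE97, GK04], and Section 4 uses the usual pumping and crossing arguments. The new step is Theorem 3.4, which updates such a memory in place with one occurrence of the previous memory and without modality cycles.

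## 7 Conclusion

For every fixed unbounded trail, the shortest counting-free cycle-free formula that counts to $k$ along it has length $\Theta(\log k)$. The exponential succinctness of the logic of [BGLS10a] is real, but it requires trails that grow with the formula.

Our constants come from MSO-to-automata translations and are very large, so the construction is not a practical replacement for a solver with built-in counting. It also leaves three questions open. We do not know whether the factor $c^l$ for nested counting can be made polynomial in $l$, or whether logarithmic length is attainable for descendant counting with forward modalities alone. Finally, the translation does not cover counted formulas that contain a free fixpoint variable.
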